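# RAISING THE SMALL EIGENVALUES OF SADDLE POINT MATRICES BY MODIFYING THE CONSTRAINTS, OPTIMALLY UP TO A FACTOR OF TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz, Sartenaer, and Tannier observed that the small positive eigenvalues of a Karush–Kuhn–Tucker (KKT) matrix can be removed by tilting its constraints. We ask which tilt is best. Assume that the (1,1) block is positive semidefinite of norm at most one, and that there are $m$ orthonormal constraints on $n$ variables. For any bound on the tilt angle, we show that a single modification brings each of the $n-m$ smallest nonnegative eigenvalues to at least half of its individual optimum. For any reachable target $\lambda\in(0,1)$ outside the spectrum of the (1,1) block, we find a modification of least rank that lifts these eigenvalues to at least $\lambda$. None of its principal angles exceeds the corresponding angle of any modification that reaches $2\lambda$. Both factors of two are best possible. We prove analogous results for additive perturbations of an arbitrary constraint matrix, with no scaling assumption on the semidefinite (1,1) block.

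## 1. Introduction

We study saddle point matrices of the form

$$
\mathcal A(Q)=\begin{bmatrix}A&Q\\Q^T&0\end{bmatrix},\qquad 0\preceq A\preceq I_n,\qquad Q^TQ=I_m,\qquad 1\le m<n. \tag{1.1}
$$

A KKT matrix with a semidefinite (1,1) block and a full rank constraint matrix $B$ takes this form once the (1,1) block is scaled and $B$ is orthonormalized, as by the preconditioner in [11, (2.1)]. We write $\operatorname{eig}_j$ for the $j$th smallest eigenvalue of a symmetric matrix, and set $\mu_j=\operatorname{eig}_j(A)$ and $d=n-m$.

By the bounds of Rusten and Winther [12] and Cauchy interlacing, $\mathcal A(Q)$ has $m$ eigenvalues in $[-1,(1-\sqrt5)/2]$, and its $m$ largest eigenvalues lie in $[1,(1+\sqrt5)/2]$. Any ill-conditioning thus comes from the remaining ones,

$$
\lambda_k(Q)=\operatorname{eig}_{m+k}(\mathcal A(Q))\in[0,1],\qquad 1\le k\le d .
$$

Let $Z$ be an orthonormal basis of $\mathrm{Ker}(Q^T)$. Compressing $\mathcal A(Q)$ to the vectors $(Zu,y)$ gives

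$$
\lambda_k(Q)\le h_k(Q):=\operatorname{eig}_k(Z^TAZ). \tag{1.2}
$$

In the $3\times3$ case ($n=2$, $m=1$), the scalar $h=Z^TAZ$ also gives a lower bound (see Appendix A):

$$
\frac{h}{1+h}\le\lambda_1(Q)\le h. \tag{1.3}
$$

Ruiz, Sartenaer, and Tannier [11] bounded $\lambda_1(Q)$ from below using the cosines of the principal angles between $\mathrm{Im}(Q)$ and the invariant subspaces for the smallest eigenvalues of $A$. Related bounds for singular or indefinite (1,1) blocks appear in [1, 4, 7]. These works take the constraints as given. In one experiment, however, the authors of [11, section 2.2] move the constraints so as to raise the small cosines, keeping $B^TB$ fixed, and MINRES then converges linearly. They suggest improving the cosines as a way to reduce the condition number.

This raises the question that we address here: *what is the most that can be gained by moving the constraints a given distance, and does one modification do well by every criterion?*

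Throughout, $Q'$ and $\widetilde Q$ denote $n\times m$ matrices with orthonormal columns, and

$$
\theta_1(Q')\ge\dots\ge\theta_m(Q')
$$

are the principal angles between $\mathrm{Im}(Q')$ and $\mathrm{Im}(Q)$. We call the number of nonzero angles the *rank* of the modification, since it is the rank of $Q'-Q$ for suitable bases. Under the assumptions in (1.1), we prove the following.

- **Prescribed angle** (Theorem 3.5). Among the modifications with $\theta_1\le\theta$, there is one for which every $\lambda_k$ is at least half of its own maximum. These $d$ maxima are given, within a factor of two, by the eigenvalues of one explicit matrix.
- **Prescribed target** (Theorem 3.6). Let $\lambda\in(0,1)$ be a reachable level for $\lambda_k$ that is not an eigenvalue of $A$. One modification of least rank reaches it, with angles bounded explicitly by means of a shifted Schur complement. Every modification reaching $2\lambda$ has all its angles at least as large.
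- **Limits** (Theorem 3.7 and Proposition 3.8). Neither factor of two can be lowered. If the rank is bounded as well as the angle, no constant factor holds for all eigenvalues at once.

The closest earlier result that we know concerns the other block. Higham and Cheng [5] perturb the (1,1) block to obtain a prescribed inertia, and their perturbation is minimal in every unitarily invariant norm, as in Mirsky's theorem on low-rank approximation [9]. Theorem 3.7 shows that no such exact result exists for the constraint block. Karow's max-min principle [6] (see also [8]) finds the best subspace of a given dimension for a pair of quadratic forms. It is suited to one eigenvalue under one norm bound, but its optimal subspace changes with the eigenvalue, and we do not use it.

Section 2 shows on a small example that raising the cosines can be far from optimal. Section 3 contains the analysis. Section 4 extends it to blocks that are neither scaled nor orthonormalized, and closes with some open questions.

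## 2. Two ways of tilting the constraints

Let $U_p$ hold the eigenvectors for $\mu_1,\dots,\mu_p$. The direct way to raise the cosines between $\mathrm{Im}(Q)$ and $\mathrm{Im}(U_p)$ is to rotate the principal vectors of $\mathrm{Im}(Q)$ within their principal planes. The experiment in [11] was meant as an illustration and made no claim of optimality, but this strategy is a natural benchmark.

Take $n=4$, $m=2$, a small $\varepsilon>0$, and

$$
A=\operatorname{diag}(\varepsilon^2,\varepsilon,2\varepsilon,1),\qquad
Q=\big[\,\sin(\varepsilon)e_1+\cos(\varepsilon)e_3,\ \ \sin(2\varepsilon)e_2+\cos(2\varepsilon)e_4\,\big].
$$

We allow a tilt $\theta$ with $\sin^2\theta=\varepsilon$.

For every cut-off $p$, the principal planes are among $\operatorname{span}(e_1,e_3)$ and $\operatorname{span}(e_2,e_4)$. After any admissible rotation in these planes, the null space of the constraints contains a vector $\cos\psi\,e_1-\sin\psi\,e_3$ with $|\psi|\le\theta+\varepsilon$. By (1.2),

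$$
\lambda_1\le\varepsilon^2+2\varepsilon\sin^2(\theta+\varepsilon)=(3+o(1))\varepsilon^2 .
$$

Now consider

$$
Q'=[\,e_3,\ \ \sin\varphi\,e_1+\cos\varphi\,e_4\,],\qquad \varphi=\theta-2\varepsilon .
$$

The triangle inequality for the largest principal angle, applied through $\operatorname{span}(e_3,e_4)$, gives $\theta_1(Q')\le\theta$. The matrix $\mathcal A(Q')$ splits into three blocks: the scalar $\varepsilon$, a well-conditioned $2\times2$ block, and a $3\times3$ block with $h=(1+o(1))\varepsilon$. By (1.3),

$$
\lambda_1(Q')=(1+o(1))\varepsilon .
$$

Raising the cosines therefore misses the optimum by a factor of at least about $1/(3\sin^2\theta)$, whatever the cut-off. The better modification even lowers one cosine to zero, since $Q'^TU_2$ is singular. It succeeds by coupling the smallest eigenvalue of $A$ to the largest one, a possibility that the cosines do not record.

## 3. Nearly optimal modifications of the constraints

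We compare tilting the constraints with *relaxing* them by means of slack variables. Relaxation acts monotonically on the eigenvalues and is therefore easy to optimize. We introduce it in section 3.1, and show in section 3.2 that the two operations are equivalent within a factor of two. The main results follow in section 3.3, and their limits in section 3.4.

We write $\|\cdot\|$ for the 2-norm and $n_-(\cdot)$ for the number of negative eigenvalues.

### 3.1. Spectral relations for relaxed constraints

For $L\in\mathbb R^{n\times m}$ with $\|L\|\le1$, put $R=(I-L^TL)^{1/2}$ and

$$
\widehat{\mathcal A}(L)=\begin{bmatrix}A&0&L\\0&0&R\\L^T&R&0\end{bmatrix},\qquad
\nu_k(L)=\operatorname{eig}_{2m+k}(\widehat{\mathcal A}(L)),\quad 1\le k\le d. \tag{3.1}
$$

This is a matrix of type (1.1) with $m$ additional variables that carry no curvature. If $L$ has orthonormal columns, then $R=0$ and $\nu_k(L)=\lambda_k(L)$. Interlacing with the leading block $A\oplus0_m$ gives

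$$
\mu_k\le\nu_k(L)\le\mu_{m+k}. \tag{3.2}
$$

The first lemma is proved in Appendix B.

**Lemma 3.1.** *Let $0<\lambda<1$ and $1\le k\le d$.*

(a) *If $\lambda$ is not an eigenvalue of $A$, and $A$ has $p$ eigenvalues below $\lambda$, then*

$$
n_-(\widehat{\mathcal A}(L)-\lambda I)=m+p+n_-\Big((1-\lambda^2)I-L^T\big(I+\lambda(A-\lambda I)^{-1}\big)L\Big).
$$

(b) *If $A\succ0$, then $\nu_k(L)\ge\lambda$ if and only if the quadratic form of*

$$
N_L(\lambda)=I-\lambda A^{-1}-\frac{LL^T}{1-\lambda^2}
$$

*is nonnegative on some subspace of dimension $d-k+1$.*

(c) *If $LL^T\preceq L'L'^T$, then $\nu_k(L)\ge\nu_k(L')$.*

We also need two facts about quadratic forms, proved in Appendix C. The first rests on the classical extension property of nonnegative subspaces [3]. The second is a consequence of the generalized singular value decomposition [10].

**Lemma 3.2.** *Let $N_1\succeq\dots\succeq N_d$ be symmetric matrices such that each $N_k$ is nonnegative on some subspace $\mathcal S_k$ of dimension $d-k+1$. Then these subspaces can be chosen so that $\mathcal S_1\supset\dots\supset\mathcal S_d$.*

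**Lemma 3.3.** *Let $X:\mathcal T\to\mathbb R^d$ and $W:\mathcal T\to\mathbb R^m$ be linear maps, with $\dim\mathcal T\le d$. There is a linear map $W':\mathcal T\to\mathbb R^d$ such that, for all $g\in\mathcal T$,*

$$
\|W'g\|=\|Wg\|\qquad\text{and}\qquad (Xg)^TW'g\ge0 .
$$

Finally, we use the elementary factorization [2]: for linear maps $X$ and $Y$ on the same space,

$$
\|Yg\|\le\|Xg\|\ \text{ for all }g\quad\Longrightarrow\quad Y=KX\ \text{ for some }K\text{ with }\|K\|\le1. \tag{3.3}
$$

### 3.2. Comparing tilted and relaxed constraints

**Theorem 3.4.** *Let $A$ and $Q$ be as in (1.1).*

(a) *Every $Q'$ satisfies $\lambda_k(Q')\le2\nu_k(QQ^TQ')$ for $1\le k\le d$.*

(b) *Let $M\in\mathbb R^{m\times m}$ have singular values $\cos\omega_i$, where $\pi/2\ge\omega_1\ge\dots\ge\omega_m\ge0$. There is a $\widetilde Q$ such that*

$$
\theta_i(\widetilde Q)\le\omega_i\quad(1\le i\le m),\qquad \lambda_k(\widetilde Q)\ge\nu_k(QM)\quad(1\le k\le d).
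$$

*Proof.* All the quantities involved are continuous, and the matrices with orthonormal columns form a compact set. We may thus replace $A$ by $(1-2\delta)A+\delta I$ and $\omega_i$ by $\min(\omega_i,\pi/2-\delta)$, and let $\delta\to0$ at the end. So we assume $0\prec A\prec I$ and $\omega_1<\pi/2$. By (3.2), all the $\lambda_k$ and $\nu_k$ then lie in $(0,1)$.

(a) Put $L=QQ^TQ'$ and $\lambda=\lambda_k(Q')$. We have

$$
2L=Q'+(2QQ^T-I)Q',
$$

and the last term has orthonormal columns because $2QQ^T-I$ is orthogonal. Hence every unit vector $g$ satisfies

$$
\|L^Tg\|\le\tfrac12\big(1+\|Q'^Tg\|\big). \tag{3.4}
$$

By Lemma 3.1(b), $N_{Q'}(\lambda)$ is nonnegative on a subspace of dimension $d-k+1$. Take a unit vector $g$ in this subspace, and let $\beta=g^TA^{-1}g$. Then $\lambda\beta\le1$ and $\|Q'^Tg\|\le f(\lambda)$, where

$$
f(u)=\sqrt{(1-u^2)(1-\beta u)} .
$$

On $[0,\lambda]$, $f$ is the geometric mean of two nonnegative concave functions, so it is concave. Since $f(0)=1$, (3.4) yields

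$$
\|L^Tg\|\le\tfrac12\big(f(0)+f(\lambda)\big)\le f(\lambda/2).
$$

Thus $N_L(\lambda/2)$ is nonnegative on the same subspace, and $\nu_k(L)\ge\lambda/2$.

(b) By Lemma 3.1(c), $\nu_k(L)$ depends only on $LL^T$. After a change of orthonormal basis in $\mathrm{Im}(Q)$, we may therefore take $M=C$, where

$$
C=\operatorname{diag}(\cos\omega_i),\qquad S=\operatorname{diag}(\sin\omega_i),\qquad T=SC^{-1}.
$$

Let $L=QC$ and $\nu_k=\nu_k(L)$. The matrix $N_L(\lambda)$ decreases as $\lambda$ increases. By Lemmas 3.1(b) and 3.2, there are subspaces $\mathcal S_1\supset\dots\supset\mathcal S_d$ of dimensions $d,\dots,1$ such that $N_L(\nu_k)$ is nonnegative on $\mathcal S_k$.

Apply Lemma 3.3 on $\mathcal T=\mathcal S_1$ with

$$
Xg=Z^Tg,\qquad Wg=SCQ^Tg .
$$

Then $\|(X+W')g\|\ge\|Wg\|$. By (3.3), there is a $K\in\mathbb R^{m\times d}$ with $\|K\|\le1$ and $K(X+W')=W$ on $\mathcal S_1$. We define $\widetilde Q$ as an orthonormal basis of

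$$
\mathrm{Im}(Q-ZK^TT),\qquad\text{so that}\qquad \mathrm{Ker}(\widetilde Q^T)=\mathrm{Im}(Z+QTK).
$$

The tangents of the angles $\theta_i(\widetilde Q)$ are the singular values of $K^TT$, padded with zeros if $d<m$. Hence $\theta_i(\widetilde Q)\le\omega_i$.

Now let $g\in\mathcal S_1$ and $\eta=Q^Tg$. The vector

$$
v=(Z+QTK)(X+W')g=Z(Z^Tg+W'g)+QS^2\eta
$$

belongs to $\mathrm{Ker}(\widetilde Q^T)$, and $g-v=-ZW'g+QC^2\eta$. Therefore

$$
\|\widetilde Q^Tg\|^2\le\|g-v\|^2=\|SC\eta\|^2+\|C^2\eta\|^2=\|C\eta\|^2=\|L^Tg\|^2 .
$$

It follows that $N_{\widetilde Q}(\nu_k)$ is nonnegative on $\mathcal S_k$ for every $k$. Lemma 3.1(b) gives $\lambda_k(\widetilde Q)\ge\nu_k$. ∎

When $0\prec A\prec I$ and $\omega_1<\pi/2$, this proof constructs $\widetilde Q$ from finitely many eigenvalue and singular value decompositions. No optimization is involved.

### 3.3. The two optimality results

We first prescribe the largest angle, and define

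$$
\lambda_k^*(\theta)=\max\{\lambda_k(Q'):\theta_1(Q')\le\theta\}.
$$

**Theorem 3.5.** *Let $A$ and $Q$ be as in (1.1), and let $0\le\theta\le\pi/2$. There is a single $\widetilde Q$ with $\theta_1(\widetilde Q)\le\theta$ such that, for all $1\le k\le d$,*

$$
\lambda_k(Q)\le\nu_k(\cos\theta\,Q)\le\lambda_k(\widetilde Q)\le\lambda_k^*(\theta)\le2\nu_k(\cos\theta\,Q).
$$

*In particular, $\widetilde Q$ lowers no $\lambda_k$, and $\lambda_k(\widetilde Q)\ge\lambda_k^*(\theta)/2$ for every $k$.*

*Proof.* Take $M=\cos\theta\,I$ in Theorem 3.4(b). Together with Lemma 3.1(c), this gives the first three inequalities. If $\theta_1(Q')\le\theta$, then $L=QQ^TQ'$ satisfies $LL^T\succeq\cos^2\theta\,QQ^T$. The last inequality then follows from Theorem 3.4(a) and Lemma 3.1(c). ∎

We next prescribe a target $\lambda\in(0,1)$ for $\lambda_k$. The case $k=1$ removes all the eigenvalues in $[0,\lambda)$, while a larger $k$ tolerates $k-1$ outliers.

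Suppose that $\lambda$ is not an eigenvalue of $A$. Let $p$ be the number of eigenvalues of $A$ below $\lambda$, and put $r=p-k+1$. By (3.2), $Q$ already meets the target if $r\le0$, and no modification meets it if $r>m$. In the remaining case, let $\tau_1\le\dots\le\tau_m$ be the eigenvalues of the shifted Schur complement

$$
\Sigma(\lambda)=\lambda I+Q^T(A-\lambda I)^{-1}Q .
$$

Define $\vartheta_i\in[0,\pi/2)$ by

$$
\tan^2\vartheta_i=\frac{\lambda\,\max(\tau_{r+1-i},0)}{1-\lambda^2}\quad(i\le r),\qquad \vartheta_i=0\quad(r<i\le m). \tag{3.5}
$$

**Theorem 3.6.** *Let $A$ and $Q$ be as in (1.1), and let $1\le k\le d$. Assume that $\lambda\in(0,1)$ is not an eigenvalue of $A$ and that $1\le r\le m$.*

(a) *There is a $\widetilde Q$ with $\lambda_k(\widetilde Q)\ge\lambda$ and $\theta_i(\widetilde Q)\le\vartheta_i$ for all $i$.*

(b) *Every $Q'$ with $\lambda_k(Q')\ge2\lambda$ satisfies $\theta_i(Q')\ge\vartheta_i$ for all $i$.*

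(c) *If $\mathcal A(Q)$ has $\ell$ eigenvalues in $[0,\lambda)$, then the modification in (a) has rank $\max(\ell-k+1,0)$. No modification with $\lambda_k\ge\lambda$ has smaller rank.*

*Proof.* Put $\Gamma=I+\lambda(1-\lambda^2)^{-1}\Sigma(\lambda)$. Let $\gamma_1\le\dots\le\gamma_m$ be its eigenvalues and $V$ an orthogonal matrix of corresponding eigenvectors. Definition (3.5) reads

$$
1/\cos^2\vartheta_i=\max(\gamma_{r+1-i},1),\qquad i\le r .
$$

For $\|M\|\le1$, Lemma 3.1(a) becomes

$$
n_-(\widehat{\mathcal A}(QM)-\lambda I)=m+p+n_-(I-M^T\Gamma M). \tag{3.6}
$$

We have $\nu_k(QM)\ge\lambda$ exactly when this number is at most $2m+k-1$. Thus

$$
\nu_k(QM)\ge\lambda\iff M^T\Gamma M\text{ has at least }r\text{ eigenvalues}\le1. \tag{3.7}
$$

(a) Take $M=V\operatorname{diag}(c_1,\dots,c_m)$, with $c_j=\max(\gamma_j,1)^{-1/2}$ for $j\le r$ and $c_j=1$ otherwise. This matrix satisfies the condition in (3.7), and its singular values are the $\cos\vartheta_i$. Theorem 3.4(b) provides $\widetilde Q$.

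(b) Let $M=Q^TQ'$. By Theorem 3.4(a) and (3.7), we have $y^TM^T\Gamma My\le\|y\|^2$ on a subspace of dimension $r$. Fix $i\le r$ and write $c=\cos\theta_i(Q')$. We may assume $c>0$, since otherwise there is nothing to prove.

The inequality $\|My\|\ge c\|y\|$ holds on a subspace of codimension $i-1$. The two subspaces meet in dimension at least $r+1-i$, and $M$ is injective on their intersection. On the image of this intersection, $z^T\Gamma z\le\|z\|^2/c^2$. The Courant–Fischer theorem gives $\gamma_{r+1-i}\le1/c^2$, and hence $\theta_i(Q')\ge\vartheta_i$.

(c) For $M=I$, the left side of (3.6) equals $2m+\ell$. So exactly $p-\ell$ of the $\gamma_j$ are at most one, and exactly $\max(\ell-k+1,0)$ of the $\vartheta_i$ are nonzero.

Conversely, suppose that $Q'-Q$ has rank $j$. Then $\mathcal A(Q')-\mathcal A(Q)$ has $j$ positive eigenvalues. If $k+j\le\ell$, Weyl's inequality gives $\lambda_k(Q')\le\lambda_{k+j}(Q)<\lambda$. ∎

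The nonzero singular values of $Q'Q'^T-QQ^T$ are the nonzero $\sin\theta_i(Q')$, each counted twice. Measured by this difference, $\widetilde Q$ is therefore as close to $Q$ as any modification reaching $2\lambda$, in every unitarily invariant norm at once.

### 3.4. Limits of the two results

**Theorem 3.7.** *Let $1\le\kappa<2$.*

(a) *There are $A$, $Q$ as in (1.1) and an angle $\theta$ such that no $\widetilde Q$ with $\theta_1(\widetilde Q)\le\theta$ satisfies $\lambda_k(\widetilde Q)\ge\lambda_k^*(\theta)/\kappa$ for all $k$.*

(b) *There are $A$, $Q$ as in (1.1) and a level $\lambda\in(0,1)$ outside the spectrum of $A$ with the following property. For every $\widetilde Q$ with $\lambda_1(\widetilde Q)\ge\lambda$, some $Q'$ with $\lambda_1(Q')\ge\kappa\lambda$ has $\theta_i(Q')<\theta_i(\widetilde Q)$ for some $i$.*

*Proof.* We take $m=d$ and $n=2d$, with

$$
A=\begin{bmatrix}H&0\\0&G\end{bmatrix},\qquad Q=\begin{bmatrix}0\\I_d\end{bmatrix},
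$$

where $H$ and $G$ are diagonal. Given $\widetilde Q$, split an orthonormal basis $\widetilde Z$ of $\mathrm{Ker}(\widetilde Q^T)$ into square blocks $Z_1$ and $Z_2$. The singular values of $Z_2$ are the $\sin\theta_i(\widetilde Q)$, and

$$
\widetilde Z^TA\widetilde Z=Z_1^THZ_1+Z_2^TGZ_2. \tag{3.8}
$$

As competitors we use *pairings*. For a permutation $\pi$ and angles $\varphi_i\in[0,\pi/2]$, a pairing has null space spanned by the vectors $\cos\varphi_i\,e_i+\sin\varphi_i\,e_{d+\pi(i)}$. Its principal angles are the $\varphi_i$. Its KKT matrix is a direct sum of $3\times3$ blocks, to which (1.3) applies with

$$
h=H_{ii}\cos^2\varphi_i+G_{\pi(i)\pi(i)}\sin^2\varphi_i .
$$

(a) Write $s=\sin\theta$ and $c=\cos\theta$. For $0<\zeta<1$, take

$$
G=\operatorname{diag}(1,\zeta,\dots,\zeta^{d-1}),\qquad H=s^2G .
$$

By (1.2) and (3.8), every $\widetilde Q$ with $\theta_1(\widetilde Q)\le\theta$ satisfies

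$$
\sum_k\lambda_k(\widetilde Q)\le\operatorname{tr}H+s^2\operatorname{tr}G\le\frac{2s^2}{1-\zeta}.
$$

Fix $0\le j<d$. For $i=0,\dots,j$, pair the entry $s^2\zeta^i$ of $H$ with the entry $\zeta^{j-i}$ of $G$, at the angle $\theta$. Pair the remaining entries at the angle zero. The first $j+1$ blocks have

$$
h=s^2(c^2\zeta^i+\zeta^{j-i})\in[\,2cs^2\zeta^{j/2},\,2s^2\,].
$$

Hence $\lambda_{d-j}^*(\theta)\ge2cs^2\zeta^{j/2}/(1+2s^2)$. If $\lambda_k(\widetilde Q)\ge\lambda_k^*(\theta)/\kappa$ for all $k$, summing over $j$ gives

$$
\kappa\ge\frac{c}{1+2s^2}\,(1+\sqrt\zeta)(1-\zeta^{d/2}).
$$

The right side is arbitrarily close to two when $\theta$ is small, $\zeta$ is close to one, and $d$ is large.

(b) Choose $d\ge2$ so that $x_0=1+\sqrt{2/(d-1)}$ is less than $2/\kappa$. Put $b_j=2^{1-j}$ and

$$
G=\operatorname{diag}(b_1,\dots,b_d),\qquad H=\operatorname{diag}(t,0,\dots,0),\qquad \lambda=\frac{2t}{\kappa(1+2t)} .
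$$

Take $t>0$ so small that $2t<b_d$, $(1-t/b_d)^{-d}\le2$, and $x:=\lambda/t>x_0$. Then $t<\lambda<b_d$, so $\lambda$ is not an eigenvalue of $A$.

For $1\le j\le d$, define a pairing $Q'_j$ as follows. Pair the entry $t$ with $b_j$, using $\sin^2\varphi=t/(b_j-t)$. Pair the zero entries with the other $b_l$, using $\sin^2\varphi=2t/b_l$. Every block has $h=2t$, so $\lambda_1(Q'_j)\ge\kappa\lambda$. Since $2t/b_l\le t/b_j$ for $l<j$, we also have

$$
\sin^2\theta_{d+1-j}(Q'_j)\le\frac{t}{b_j-t}.
$$

Suppose that $\lambda_1(\widetilde Q)\ge\lambda$ and that $\theta_i(\widetilde Q)\le\theta_i(Q'_j)$ for all $i$ and $j$. Then

$$
\det(Z_2^TGZ_2)\le\prod_{j=1}^d\frac{b_jt}{b_j-t}\le2t^d .
$$

On the other hand, (1.2) and (3.8) give $Z_2^TGZ_2\succeq\lambda I-Z_1^THZ_1$. The matrix $Z_1^THZ_1$ has rank at most one and norm at most $t$, so the determinant is at least $\lambda^{d-1}(\lambda-t)$. Therefore

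$$
2\ge x^{d-1}(x-1)\ge(d-1)(x-1)^2,
$$

which contradicts $x>x_0$. ∎

One might hope to combine Theorems 3.5 and 3.6 by treating all eigenvalues at once under bounds on both the angle and the rank. This is impossible, even with a larger constant.

**Proposition 3.8.** *Fix $0<\theta<\pi/2$ and $\kappa\ge1$. There is a matrix (1.1) with $n=4$ and $m=2$ such that, among the modifications of rank at most one with $\theta_1\le\theta$, none has both $\lambda_1$ and $\lambda_2$ within a factor $\kappa$ of their maxima.*

*Proof.* Let $0<\alpha<\pi/2-\theta$ and $\rho=\sin\alpha$. Take

$$
J=[\,\sin\alpha\,I_2\ \ \cos\alpha\,I_2\,],\qquad A=J^T\operatorname{diag}(1,\rho^2)J,\qquad Q=[\,e_3\ \ e_4\,].
$$

After a modification of rank at most one, the null space still contains a unit vector of $\operatorname{span}(e_1,e_2)$. For an orthonormal basis $Z'$ of that null space, $JZ'$ thus has norm at most one and a singular value at most $\rho$. By (1.2),

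$$
\lambda_1\lambda_2\le\rho^2\det(JZ')^2\le\rho^4 .
$$

Rotating only the null vector $e_1$ towards $e_3$ by $\theta$ gives $\lambda_2\ge\frac12\sin^2\theta$, by (1.3). Rotating only $e_2$ towards $e_4$ gives $\lambda_1\ge\frac12\rho^2\sin^2\theta$. A modification within a factor $\kappa$ of both maxima would force $\kappa^2\ge\sin^4\theta/(4\rho^2)$, which is false for small $\alpha$. ∎

## 4. Synthesis and perspectives

The normalization in (1.1) makes angles the natural measure of a modification. Without it, we can measure an additive perturbation $E$ of the constraints by its singular values $\sigma_1(E)\ge\dots\ge\sigma_m(E)$, and the same conclusions hold.

Let $A\succeq0$ and $B\in\mathbb R^{n\times m}$ be arbitrary, with $m<n$. Extend the notation by

$$
\lambda_k(B)=\operatorname{eig}_{m+k}\begin{bmatrix}A&B\\B^T&0\end{bmatrix}\ge0,\qquad 1\le k\le n .
$$

**Theorem 4.1.** *For any such $A$ and $B$, the following hold.*

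(a) *For every $\epsilon\ge0$, there is an $E$ with $\|E\|\le\epsilon$ such that*

$$
\lambda_k(B+E)\ge\tfrac12\max_{\|E'\|\le\epsilon}\lambda_k(B+E')\qquad\text{for all }1\le k\le n .
$$

(b) *Let $\lambda>0$ not be an eigenvalue of $A$, let $p$ count the eigenvalues of $A$ below $\lambda$, and assume $1\le r=p-k+1\le m$. Let $\tau_1\le\dots\le\tau_m$ be the eigenvalues of $\lambda I+B^T(A-\lambda I)^{-1}B$. Put*

$$
\epsilon_i=\sqrt{\lambda\max(\tau_{r+1-i},0)}\quad(i\le r),\qquad \epsilon_i=0\quad(i>r).
$$

*Some $E$ with $\sigma_i(E)\le\epsilon_i$ for all $i$ has $\lambda_k(B+E)\ge\lambda$. Every $E'$ with $\lambda_k(B+E')\ge2\lambda$ has $\sigma_i(E')\ge\epsilon_i$ for all $i$.*

(c) *The factor two cannot be lowered in (a) or in (b).*

The proof is given in Appendix D.

In both settings, one can determine within a factor of two what a change of the constraints can achieve, without searching over the possible changes. The information needed is the spectrum of one relaxed KKT matrix, or of one shifted Schur complement.

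Our results concern eigenvalues only. Modifying the constraints changes the solution of the linear system, and we make no claim about MINRES iteration counts. The construction also uses dense decompositions and does not preserve sparsity. It would be useful to know whether the low-rank modification of Theorem 3.6 can be approximated cheaply enough to serve in a preconditioner. We also leave open the best factor in Theorem 3.5 for a fixed $\theta$, since the examples of Theorem 3.7 approach two with small angles and large dimensions.

## Appendix A. The $3\times3$ case

Let $a,b\in[0,1]$ be the eigenvalues of $A$. The characteristic polynomial of $\mathcal A(Q)$ is $\lambda(\lambda-a)(\lambda-b)-\lambda+h$. At $\lambda=\lambda_1(Q)$, we therefore have

$$
h=\lambda\big(1+(\lambda-a)(b-\lambda)\big).
$$

The product $(\lambda-a)(b-\lambda)$ is positive only when $\lambda$ lies between $a$ and $b$, and it is then at most $\lambda$. So $h\le\lambda(1+\lambda)\le\lambda(1+h)$, where the last step uses (1.2). This proves (1.3).

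## Appendix B. Proof of Lemma 3.1

(a) We use the additivity of inertia under Schur complementation. In $\widehat{\mathcal A}(L)-\lambda I$, eliminate the diagonal blocks $A-\lambda I$ and $-\lambda I_m$, which contribute $p+m$ negative eigenvalues. The Schur complement is

$$
-\lambda I+\lambda^{-1}(I-L^TL)-L^T(A-\lambda I)^{-1}L .
$$

Multiplying it by $\lambda$ gives the stated formula.

(b) Suppose first that $\lambda$ is not an eigenvalue of $A$. The matrix $D=I-\lambda A^{-1}$ has $p$ negative eigenvalues, and $D^{-1}=I+\lambda(A-\lambda I)^{-1}$. Comparing the two Schur complements of

$$
\begin{bmatrix}D&L\\L^T&(1-\lambda^2)I\end{bmatrix}
$$

and using (a), we obtain

$$
n_-(\widehat{\mathcal A}(L)-\lambda I)=m+n_-(N_L(\lambda)).
$$

Both matrices are continuous and decreasing in $\lambda$, so both sides are left continuous. The identity thus holds on all of $(0,1)$. Consequently $\nu_k(L)\ge\lambda$ exactly when $n_-(N_L(\lambda))\le m+k-1$, that is, when $N_L(\lambda)$ has at least $d-k+1$ nonnegative eigenvalues.

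(c) This follows from (b) when $0\prec A\prec I$, and by continuity in general. ∎

## Appendix C. Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Let $N$ be symmetric. Let $\mathcal E_+$ and $\mathcal E_-$ be its invariant subspaces for the nonnegative and the negative eigenvalues. A subspace on which $N$ is nonnegative meets $\mathcal E_-$ trivially. It is therefore the graph of a linear map $F$ from a subspace of $\mathcal E_+$ into $\mathcal E_-$, with

$$
\big\||N|^{1/2}Fx\big\|\le\big\||N|^{1/2}x\big\| .
$$

By (3.3), $|N|^{1/2}F=K|N|^{1/2}$ on the domain of $F$, for a contraction $K$ with values in $\mathcal E_-$. Since $|N|$ is invertible on $\mathcal E_-$, this formula extends $F$ to all of $\mathcal E_+$ and preserves the inequality. Every nonnegative subspace is thus contained in one of the maximal dimension $\dim\mathcal E_+$.

Now choose $\mathcal S_d$ first. Given $\mathcal S_{k+1}$, the matrix $N_k\succeq N_{k+1}$ is nonnegative on it. The extension property lets us enlarge it by one dimension to obtain $\mathcal S_k$. ∎

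*Proof of Lemma 3.3.* The semidefinite forms $\|Xg\|^2$ and $\|Wg\|^2$ can be diagonalized simultaneously by congruence. So $\mathcal T$ has a basis $(g_i)$ such that the $Xg_i$ are mutually orthogonal and the $Wg_i$ are mutually orthogonal. As $\dim\mathcal T\le d$, we can write $Xg_i=\|Xg_i\|u_i$ with orthonormal $u_i\in\mathbb R^d$. The map defined by $W'g_i=\|Wg_i\|u_i$ has both required properties. ∎

## Appendix D. Proof of Theorem 4.1

For $R\in\mathbb R^{m\times m}$, set

$$
\mathcal B(R)=\begin{bmatrix}A&0&B\\0&0&R\\B^T&R^T&0\end{bmatrix},\qquad \hat\nu_k(R)=\operatorname{eig}_{2m+k}(\mathcal B(R)).
$$

Then $\hat\nu_k(0)=\lambda_k(B)$, and $\hat\nu_k(R)\ge\mu_k$ by interlacing. Let $\Sigma=\lambda I+B^T(A-\lambda I)^{-1}B$, for $\lambda>0$ outside the spectrum of $A$. The elimination used in Appendix B gives

$$
n_-(\mathcal B(R)-\lambda I)=m+p+n_-(R^TR-\lambda\Sigma). \tag{D.1}
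$$

Assume for now that $A\succ0$, and consider the quadratic form on $\mathbb R^{n+m}$

$$
\Phi_{B,R,\lambda}(g,y)=\|g+By\|^2+\|Ry\|^2-\lambda g^TA^{-1}g-\lambda^2\|y\|^2 .
$$

Its leading block is $I-\lambda A^{-1}$, and the corresponding Schur complement is $R^TR-\lambda\Sigma$. By (D.1) and left continuity, for every $\lambda>0$ we have $\hat\nu_k(R)\ge\lambda$ exactly when this form is nonnegative on a subspace of dimension $n-k+1$. In particular, $\hat\nu_k(R)$ is nondecreasing in $R^TR$.

We now prove the two halves of Theorem 3.4 in this setting. First, let $|E'|=(E'^TE')^{1/2}$. Since

$$
\|g+(B+E')y\|^2\le2\|g+By\|^2+2\|E'y\|^2,
$$

we have $\Phi_{B+E',0,\lambda}\le2\Phi_{B,|E'|,\lambda/2}$. Hence

$$
\lambda_k(B+E')\le2\hat\nu_k(|E'|),\qquad 1\le k\le n. \tag{D.2}
$$

Second, fix $R$. Lemma 3.2, with $n$ in place of $d$, gives nested subspaces $\mathcal S_k$ for the forms $\Phi_{B,R,\hat\nu_k(R)}$. Apply Lemma 3.3 on $\mathcal S_1$ with $X(g,y)=g+By$ and $W(g,y)=Ry$. By (3.3), $W'=KW$ with $\|K\|\le1$. The matrix $E=KR$ then satisfies

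$$
\|g+(B+E)y\|^2\ge\|g+By\|^2+\|Ry\|^2\qquad\text{on }\mathcal S_1 .
$$

It follows that

$$
\sigma_i(E)\le\sigma_i(R)\ \text{ for all }i,\qquad \lambda_k(B+E)\ge\hat\nu_k(R)\ \text{ for all }k. \tag{D.3}
$$

The monotonicity, (D.2), and (D.3) extend to $A\succeq0$ by continuity and compactness.

(a) Take $R=\epsilon I$ in (D.3), and use (D.2) and the monotonicity.

(b) By (D.1), $\hat\nu_k(R)\ge\lambda$ exactly when $R^TR-\lambda\Sigma$ has at least $r$ nonnegative eigenvalues. This holds for

$$
R^TR=\sum_{j\le r}\lambda\max(\tau_j,0)\,v_jv_j^T,
$$

where the $v_j$ are orthonormal eigenvectors of $\Sigma$. Then (D.3) provides $E$.

Conversely, if $\lambda_k(B+E')\ge2\lambda$, then (D.2) shows that $\|E'y\|^2\ge\lambda y^T\Sigma y$ on a subspace of dimension $r$. For $i\le r$, intersect it with a subspace of codimension $i-1$ on which $\|E'y\|\le\sigma_i(E')\|y\|$. The Courant–Fischer theorem gives $\lambda\tau_{r+1-i}\le\sigma_i(E')^2$.

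(c) Use the examples of Theorem 3.7 with $B=Q$. A pairing with angles $\varphi_i$ is an additive perturbation with singular values $2\sin(\varphi_i/2)$. Conversely, let $\|E\|<1$, and let $\widetilde Z$ be an orthonormal basis of $\mathrm{Ker}((Q+E)^T)$. Then (1.2) and (3.8) still hold, and $Z_2=-E^T\widetilde Z$ gives $\sigma_i(Z_2)\le\sigma_i(E)$.

Both arguments therefore apply, with $2\sin(\varphi/2)$ in place of $\sin\varphi$ in the upper bounds on the trace and the determinant. The ratio of these two quantities tends to one as $\theta\to0$ in the first example, and as $t\to0$ with $d$ fixed in the second. The limiting factor is again two. ∎
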